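# Understanding When Target Probabilities Must Be Recomputed in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoders read many next-token distributions, or rows, from one target pass. Lee et al. (2026) analyze the reuse of rows that depend only on their context, but also measure that rows vary between passes. We study the worst case when one-token passes define the target and larger passes may have relative error $\varepsilon$. For every $\varepsilon>0$, a decoder that is exact for all targets and never scores a context twice needs one pass per token. Recomputing a random $\varepsilon$ fraction of the emitted path's rows makes tree traversal exact, and this fraction is optimal.

We then determine the trade-off between speed and accuracy, up to logarithmic factors, for binary targets within $\sigma$ of a uniform drafter. Here errors may depend on the drafted tokens, $\sigma^2\log(1/\varepsilon)\lesssim\varepsilon\le\sigma$, and the pass budget and output length are at least $1/\varepsilon$. At $\tau$ tokens per pass, between $1/\sigma$ and $1/\varepsilon$, the least KL error per token under reuse is $(\varepsilon\sigma\tau)^2$, whereas a recomputing decoder is exact. Above $1/\varepsilon$, every decoder incurs a constant fraction of the error of the unverified draft.

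## 1 Introduction

Speculative decoding saves target passes by scoring many draft prefixes at once (Leviathan et al., 2023; Chen et al., 2023). Following Lee et al. (2026), we call a next-token distribution a *row* and its complete context an *address*. They show that guaranteed exact reuse of a row needs a matching address. They call a round *covered* if it ends at an address it has scored. Within their verifier class, they prove that every decoder is matched in speed by one that is never covered.

This theory treats a row as a function of its address. In their own experiments, however, a one-token pass and a tree pass compute the same root row with mean total variation $0.0041$ to $0.0129$. We ask how far reuse can go when rows depend on the pass. We let one-token passes define the target and allow larger passes any relative error up to $\varepsilon$.

We find that the comparison reverses for every $\varepsilon>0$. A never-covered decoder that is exact for all targets is no faster than autoregressive decoding. A decoder that occasionally stops on a scored address and recomputes its row is exact at an extra cost of $\varepsilon$ passes per token. These results hold even if errors depend only on the address and on whether the pass has more than one token.

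One might instead tolerate the error, which is $O(\varepsilon^2)$ in KL divergence per token for exhaustive tree traversal. Faster verifiers can amplify it when errors depend on the draft. Suppose that target and drafter are both fair coins and that speculative sampling drafts $\gamma$ tokens. If the last draft token is $-1$, let the first pass understate each earlier draft token's probability by a factor $1-\varepsilon$. Such drafts are discarded more often, so token $\gamma$ equals $+1$ with probability $\frac12+\frac14\big(1-(1-\varepsilon)^{\gamma-1}\big)$. Many small errors have accumulated on one token.

Our main result shows that no decoder that only reuses rows can avoid amplification at high speed. For binary targets within $\sigma$ of a uniform drafter, it begins near $1/\sigma$ tokens per pass and grows quadratically with speed. Recomputation removes all error up to order $1/\varepsilon$ tokens per pass, and beyond that speed even recomputation fails. These worst-case bounds match up to logarithmic factors in the parameter range of Section 5.3.

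## 2 Related Work

**Speculation and its limits.** Block verification judges a draft jointly rather than token by token (Sun et al., 2025), and Anari et al. (2025) use rejection sampling on whole blocks. Yin et al. (2024) bound rejections by total variation. Pankratov and Alistarh (2025) and Pan (2026) give acceptance rates logarithmic in the tree budget. These bounds take target rows to be exact. Our lower bounds arise from disagreement between passes and apply to whole runs with arbitrary trees and verifiers.

**Numerical error in target passes.** He (2025) attributes nondeterministic inference to kernels that depend on the batch, and makes them invariant. Gond et al. (2026) instead replay candidate tokens in a pass of fixed shape and roll back mismatches. Khan and Kumar R (2026) measure rounding noise in greedy verification, and Ding et al. (2026) find engines that expose drafts to logit processors. We know of no published lower bound on passes or output error for sampling under such discrepancies.

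**Lazy evaluation.** Our exact decoders use classical devices. One is the mixture decomposition of a density (Devroye, 1986). The other is a factorized acceptance test that evaluates a factor only when a cheap bound fails (Cornish et al., 2019). Our lower bounds use heavy paths (Sleator and Tarjan, 1983) and a triangular transport map (Rosenblatt, 1952).

## 3 Setting and Rounding Model

Fix a prompt and an output length $n$. An address is a token string $u$ of length less than $n$, and the target assigns it a row $p(\cdot\mid u)$. A pass scores a set $Q$ of at most $B$ addresses and returns rows $p_Q(\cdot\mid u)$ for $u\in Q$. Every prefix of a member of $Q$ must be scored in that pass or an earlier one.

**Definition 1 (Rounding).** The returned rows form an *$\varepsilon$-rounding* of $p$ if $p_{\{u\}}(\cdot\mid u)=p(\cdot\mid u)$ and, entrywise,
$$(1-\varepsilon)\,p\le p_Q,\qquad (1-\varepsilon)\,p_Q\le p .$$
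The rounding is *flat* if $p_Q(\cdot\mid u)$ is the same for all $Q\ni u$ with $|Q|\ge2$.

A decoder knows the parameters and chooses passes adaptively with private randomness. It outputs a string $X$ of length $n$ after scoring every proper prefix of $X$. A pass need not emit a token. The decoder is *exact* if $X$ has law $p$.

A decoder is *reusing* if it never scores an address twice. It may retain all rows and postpone any decision. A *never-covered* decoder scores a trie rooted at its emitted context and then emits a string that leaves this trie. Its later passes lie beyond that string, so it is reusing.

Let $\mathcal P_\sigma$ contain the targets on tokens $x\in\{\pm1\}$ with
$$p(x\mid u)=\tfrac12(1+\theta_ux),\qquad|\theta_u|\le\sigma .$$
Thus $\sigma$ bounds the error of the uniform drafter. Let $R$ count a decoder's passes. Its *speed* and *error* are
$$\tau=\frac{n}{\sup\mathbb E[R]},\qquad \Delta=\sup\frac1n\mathrm{KL}\big(\mathrm{law}(X)\,\|\,p\big),$$
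with suprema over $\mathcal P_\sigma$ and all $\varepsilon$-roundings. We write $b=\log_2(2B)$ and $L=\ln(1/\varepsilon)$. Implied constants are absolute.

Two benchmarks are useful when $\varepsilon,\sigma\le1/2$. Emitting the draft unverified has error $-\frac12\ln(1-\sigma^2)\le\sigma^2$. *Exhaustive traversal* draws from the returned rows until it leaves the tree. Its error is $O(\varepsilon^2)$, since each token's conditional law has that divergence from the target row.

## 4 Coverage and Recomputation

### 4.1 Exactness requires a second evaluation

**Theorem 1 (One-token passes needed for exactness).** *Let $0<\varepsilon,\sigma<1$.*

*(a) A reusing decoder that is exact on $\mathcal P_\sigma$ under all flat $\varepsilon$-roundings makes at least $\sigma n$ one-token passes in expectation, for every such target and rounding. If it is exact in this sense for all binary targets, it makes at least $n$ on every binary target of full support.*

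*(b) If $\varepsilon\le\sigma$, any decoder that is exact on $\mathcal P_\sigma$ under all flat $\varepsilon$-roundings makes at least $\varepsilon n$ one-token passes in expectation on the unrounded uniform target.*

*(c) For any vocabulary, target and tree-selection rule, exhaustive traversal becomes exact under every $\varepsilon$-rounding after adding $\varepsilon n$ one-token passes in expectation.*

In (c), traversal stops at each node with probability $\varepsilon$, which makes the round covered. A separate root pass recomputes the row, and the next token is drawn from $(p-(1-\varepsilon)p_Q)/\varepsilon$. This draw needs both evaluations of the row. A reusing decoder sees only one, so its output cannot respond to a rounded row without also responding to the rounding. Appendix A.1 gives the proof.

### 4.2 Exact decoding with long drafts

Part (b) limits exact decoders to $1/\varepsilon$ tokens per pass. An accurate drafter attains this order, even when errors depend on the whole draft.

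**Theorem 2 (Exact decoding by recomputation).** *Let $\varepsilon\ge0$, and let the integer $\ell$ satisfy $2\le\ell\le\min\{B,n\}$, $2\ell\varepsilon\le1$ and $5\sigma^2\ell\ln\ell\le1$. Some decoder is exact for every binary target and every $\varepsilon$-rounding, and has speed at least $\ell/192$ on $\mathcal P_\sigma$.*

The decoder tests a whole block with the rounded rows. It then corrects the acceptance probability with one coin per row. Each coin needs the true row with probability at most $2\varepsilon$. Appendix A.2 gives the construction.

## 5 Speed and Accuracy

### 5.1 The cost of reuse

**Theorem 3 (Reuse amplifies rounding).** *Let $0<\varepsilon\le\sigma\le1/2$, and let $K$ be an integer with $1\le K\le\min\{\sigma^{-2},\sigma^2/\varepsilon^2\}$. Every reusing decoder with speed at least $32b\sqrt K/\sigma$ has error at least $K\varepsilon^2/6400$.*

We draw a random target and divide the output into blocks of length $K$. An accurate decoder must favor blocks to which the target gives high probability. A fast decoder must copy most blocks from the heaviest branch of a pass.

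We then attach a hidden sign to the start of each block. The rounding makes that branch look slightly better or worse according to the sign. We calibrate it so that the decoder's entire view has the same law as without rounding. The decoder therefore cannot detect it, and its output favors the positive signs. On a single draft chain, this rounding looks only one token ahead. Appendices A.3 and A.4 give the proof.

**Theorem 4 (A nearly matching decoder).** *Let $0<\varepsilon\le1/e$, and let $K$ be an integer with $1\le K\le\min\{n,\,B/4,\,1/(144\sigma^2L)\}$. Some never-covered decoder has error $O(K\varepsilon^2)$ on $\mathcal P_\sigma$ and makes at most $24\sigma\sqrt{L/K}\,n+2n/B+1$ passes in expectation.*

This decoder tests only a random subset of the blocks and ends each pass at the first tested block. An error in that block's rows therefore cannot depend on later blocks. Appendix A.5 gives the details.

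### 5.2 A limit for all decoders

**Theorem 5 (Recomputation fails at higher speeds).** *Let $0<7\sigma^2\le\varepsilon\le\sigma$. Every decoder with speed at least $100b/\varepsilon$ has error at least $\sigma^2/256$.*

Here the decoder may rescore any address in any pass. Over a block of order $\sigma^2/\varepsilon^2$ tokens, rounding can erase the evidence for or against the draft. One pass can recover this evidence for at most $b$ blocks of the output. Appendix A.6 gives the proof.

### 5.3 Comparing the regimes

Suppose that
$$12\sigma^2L\le\varepsilon\le\sigma\le\tfrac13,\qquad B,n\ge1/\varepsilon. \tag{1}$$
Table 1 combines Theorems 2–5, with the parameters given in Appendix A.7.

| Required speed $\tau$ | Reusing decoders | All decoders |
|---|---|---|
| $32b/\sigma\le\tau\le1/(500\varepsilon)$ | $\Omega\big((\varepsilon\sigma\tau/b)^2\big)$ and $O\big((\varepsilon\sigma\tau)^2L\big)$ | $0$ |
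| $\tau\ge100b/\varepsilon$ | $\Omega(\sigma^2)$ | $\Omega(\sigma^2)$ |

*Table 1: Least achievable error on $\mathcal P_\sigma$ under condition (1).*

For example, let $\sigma\to0$ with $\varepsilon=\sigma^{3/2}$, $B=\lceil\sigma^{-2}\rceil$ and $n\ge B$. Ignoring logarithms, reuse keeps its error at $\varepsilon^2$ only up to speed $\sigma^{-1}$. At speed $\sigma^{-3/2}$, reuse is as inaccurate as the unverified draft, while recomputation is still exact. Above that speed, every decoder is as inaccurate as the draft. Without rounding, Theorem 2 would give exact samples at speed $\sigma^{-2}$.

## 6 Conclusion

When rows depend on the pass, a matching address no longer suffices for exact reuse. Decoders that are exact for all targets must then evaluate some rows twice to be faster than autoregressive decoding, and $\varepsilon$ extra passes per token suffice for tree traversal. For binary targets under condition (1), we also determine the worst-case error of reuse and the speed limit of recomputation, up to logarithmic factors.

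## Limitations

Our $\varepsilon$ is a uniform relative bound, which is a stronger assumption than a small mean total variation. We treat one-token rows as functions of the address and so ignore rounding carried in the key-value cache. We count passes rather than time, measure error in KL divergence, and do not optimize constants.

Theorems 3 and 5 use errors that depend on drafted tokens. They limit what an error bound alone can guarantee. We do not claim that deployed kernels produce these errors, and many depend only on the shape of the pass (Gond et al., 2026). Theorem 1 needs no dependence on drafted tokens. Theorems 2 and 4 are proved only for binary tokens and a uniform drafter.

## References

- N. Anari et al. 2025. Parallel sampling via autospeculation. arXiv:2511.07869.
- S. Boucheron, G. Lugosi and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.
- C. Chen et al. 2023. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
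- R. Cornish et al. 2019. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*.
- L. Devroye. 1986. *Non-Uniform Random Variate Generation*. Springer.
- T. Ding et al. 2026. Testing processor contracts in speculative decoding engines. arXiv:2611.04042.
- R. Gond et al. 2026. LLM-42: Enabling determinism in LLM inference with verified speculation. arXiv:2601.17768.
- H. He. 2025. Defeating nondeterminism in LLM inference. Thinking Machines Lab.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- M. N. Khan and N. Kumar R. 2026. Vega-Fafnir: Is greedy decoding the same decoding? arXiv:2611.27554.
- J. Lee et al. 2026. Understanding target probability reuse in speculative decoding. arXiv:2610.29210.
- Y. Leviathan, M. Kalman and Y. Matias. 2023. Fast inference from transformers via speculative decoding. *ICML*.
- T. Pan. 2026. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869.
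- S. Pankratov and D. Alistarh. 2025. Speculative decoding speed-of-light. arXiv:2512.11718.
- M. Rosenblatt. 1952. Remarks on a multivariate transformation. *Annals of Mathematical Statistics* 23.
- D. Sleator and R. Tarjan. 1983. A data structure for dynamic trees. *JCSS* 26.
- Z. Sun et al. 2025. Block verification accelerates speculative decoding. arXiv:2403.10444.
- M. Yin et al. 2024. A theoretical perspective for speculative decoding algorithm. arXiv:2411.00841.

## A Proofs

We use three standard facts (Hoeffding, 1963; Boucheron et al., 2013).

- A sum $f$ of $m$ independent variables in $[-1,1]$ satisfies $\ln\mathbb E e^{t(f-\mathbb Ef)}\le mt^2/2$.
- For laws $P,P'$ and bounded $f$, $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$.
- A martingale that starts at zero and has $k$ increments bounded by $\sigma$ ever exceeds $t>0$ with probability at most $\exp(-t^2/(2k\sigma^2))$.

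### A.1 One-token passes

*Proof of Theorem 1.* Let $p(u)$ be the target probability of the prefix $u$, so that $\sum_{|u|<n}p(u)=n$. Let $Y_u$ be the token after $u$ if $u$ is a prefix of $X$, and zero otherwise. Exactness gives $\mathbb E Y_u=p(u)\theta_u$.

(a) Fix $u$ and both versions of every other row. Let $\theta$ be the target parameter at $u$, and let $\phi$ be the parameter that larger passes return. Until $u$ is scored, the run depends on neither. The probability $\alpha_u$ that $u$ is scored alone is therefore independent of $(\theta,\phi)$.

Since $u$ is scored at most once, a run sees at most one of the two parameters. Splitting the runs accordingly gives
$$p(u)\theta=\mathbb EY_u=F(\theta)+H(\phi),\qquad|F|\le\alpha_u .$$
This holds for all $\theta,\phi\in[-\sigma,\sigma]$ with $|\theta-\phi|\le\varepsilon(1-\sigma)$. Hence $H$ is locally constant on $[-\sigma,\sigma]$, and so constant. Taking $\theta=\phi=\pm\sigma$ gives $2\sigma p(u)=F(\sigma)-F(-\sigma)\le2\alpha_u$. Summing over $u$ proves the first claim. Letting $\sigma\to1$ proves the second.

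(b) Let larger passes return uniform rows. Consider the three targets that are uniform except for $\theta_u\in\{-\varepsilon,0,\varepsilon\}$. Their runs coincide until the pass $\{u\}$ is made, an event with a common probability $\alpha_u$. Comparing $\mathbb EY_u$ for the two extreme targets gives $2\varepsilon2^{-|u|}\le2\alpha_u$. Now sum over $u$.

(c) At each node reached, draw from $p_Q$ with probability $1-\varepsilon$. Otherwise make a one-token pass and draw from $(p-(1-\varepsilon)p_Q)/\varepsilon$, which is a distribution by Definition 1. Then continue in the same tree. Given the whole history, each token has the target law. Each token adds a pass with probability $\varepsilon$. ∎

### A.2 The exact decoder

*Proof of Theorem 2.* At context $c$, put $k=\min\{\ell,n-|c|\}$ and $\Lambda(w)=2^{|w|}p(w\mid c)$. Cut each string of length $k$ at its first prefix with $\Lambda>8$, leaving it whole if there is none. The resulting set $\mathcal W$ contains exactly one prefix of each string of length $k$. Also $\Lambda\le16$ on $\mathcal W$, since one token at most doubles $\Lambda$.

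*One attempt.* Draw $y$ uniformly from $\{\pm1\}^k$ and score $Q=\{cy_{<i}:1\le i\le k\}$. Let $\tilde\Lambda$ denote $\Lambda$ computed from the returned rows. Since $(1-\varepsilon)^k\ge1/2$, the two agree within a factor of two. There are two cases.

1. Suppose $\tilde\Lambda\le4$ on every prefix of $y$, so that $y\in\mathcal W$. Toss a coin with success probability $\tilde\Lambda(y)/(16(1-\varepsilon)^k)\le1/2$. If it succeeds, draw independent uniforms $U_i$ and accept $y$ when
$$U_i\le(1-\varepsilon)\frac{p(y_i\mid cy_{<i})}{p_Q(y_i\mid cy_{<i})}\quad\text{for all }i\le k .$$
The right side lies in $[(1-\varepsilon)^2,1]$. A one-token pass is therefore needed only when $U_i>(1-\varepsilon)^2$. The total acceptance probability is $\Lambda(y)/16$.
2. Otherwise recompute all $k$ rows by one-token passes. Find the prefix $w\in\mathcal W$ of $y$ and accept it with probability $\Lambda(w)/16$.

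*Exactness.* An attempt accepts each $w\in\mathcal W$ with probability $p(w\mid c)/16$, whatever the rounding. A *step* repeats attempts until one succeeds and emits its string. It thus draws $w\in\mathcal W$ with probability $p(w\mid c)$. Concatenating steps gives the target law.

*Cost.* Let $p\in\mathcal P_\sigma$. For uniform $y$, $\ln\Lambda(y_{\le i})$ is at most the martingale $\sum_{j\le i}\theta_{cy_{<j}}y_j$. Case 2 requires some prefix with $\Lambda>2$, so its probability is at most $\exp(-(\ln2)^2/(2\ell\sigma^2))\le1/\ell$. An attempt therefore costs at most $1+2\ell\varepsilon+1\le3$ passes in expectation. By Wald's identity, a step costs at most $48$.

A step emits fewer than $k$ tokens with probability at most $16\exp(-(\ln8)^2/(2\ell\sigma^2))\le16\ell^{-10}<1/2$. The expected number of steps is thus at most $2\lceil n/\ell\rceil\le4n/\ell$, for a total of $192n/\ell$ passes. ∎

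### A.3 Random targets and good blocks

Fix $\sigma\le1/2$ and an integer $K\le n$ with $a:=\sigma\sqrt K\le1$. Split the output into $m=\lfloor n/K\rfloor\ge n/(2K)$ blocks of length $K$, ignoring any remainder. A *start* is a string of length $jK$ with $0\le j<m$.

Draw independent standard Gaussians $G_u$ and set $\theta_u=\sigma\sin G_u$. Our roundings return $\sigma\sin\tilde G_u$ for modified values $\tilde G_u$. Both parameters lie in $[-1/2,1/2]$, so the inequalities of Definition 1 hold whenever
$$|\tilde G_u-G_u|\le\varepsilon/(2\sigma). \tag{2}$$
The *reference law* draws the target and rounding and then draws $X\sim p$. For block $j$, put
$$z_j=K^{-1/2}\sum_{i\in\text{block }j}X_i\,G_{X_{<i}} .$$

**Lemma 1 (Signal).** *Under the reference law, the $z_j$ are independent and identically distributed. Both $\sin z_j$ and $\sin z_j\,\mathbf 1\{|z_j|\le3\}$ have mean at least $a/4$.*

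*Proof.* Each address on the path has a fresh Gaussian. The variables $W_i=X_iG_{X_{<i}}$ are therefore independent, with density $1+\sigma\sin w$ relative to the standard Gaussian. Their characteristic function is $e^{-t^2/2}(1+\mathrm i\sigma e^{-1/2}\sinh t)$. Hence
$$\mathbb E\sin z_j=e^{-1/2}\,\mathrm{Im}\,(1+\mathrm i\eta)^K,\qquad\eta=\sigma e^{-1/2}\sinh(K^{-1/2}).$$
Since $t\le\sinh t\le1.18t$ on $[0,1]$, we have $e^{-1/2}a\le K\eta\le0.72a$ and $\eta\le0.36$. The angle $\vartheta=K\arctan\eta$ lies in $[0.95K\eta,\,0.72]$, so $\sin\vartheta\ge0.91\vartheta$. This gives $\mathbb E\sin z_j\ge0.95\cdot0.91\,a/e\ge0.3a$.

The function $\sin z\,\mathbf 1\{|z|>3\}$ has Gaussian mean zero and Gaussian second moment at most $0.0027$. A block of the $W_i$ has $\chi^2$-divergence at most $(1+\sigma^2/2)^K-1\le0.65a^2$ from the standard Gaussian. By Cauchy–Schwarz, truncation changes the mean by at most $0.042a$. ∎

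**Lemma 2 (Transfer).** *Let $f$ be a function of the random target, the random rounding and $X$. Suppose that under the reference law it is a sum of $m$ independent variables in $[-1,1]$. Its means under the reference law and under a decoder with error $\Delta$ differ by at most $D:=\sqrt{2mn\Delta}$.*

*Proof.* The two joint laws have divergence at most $n\Delta$. The first two standard facts, applied to $\pm tf$, bound the difference by $n\Delta/t+mt/2$ for every $t>0$. Optimize over $t$. ∎

For a pass $Q$, let $\mu_Q(u)$ count the members of $Q$ that have $u$ as a prefix, including $u$ itself. If $Q$ contains a proper extension of $u$, the *heavy token* at $u$ is the $x$ that maximizes $\mu_Q(ux)$, with ties going to $+1$.

The pass has *stretch* $y\in\{\pm1\}^K$ at a start $v$ if $y_k$ is the heavy token at $vy_{<k}$ for every $k\le K$. It has at most one stretch at $v$, and stretches at different starts use disjoint addresses $vy_{<k}$. We perturb only these addresses. The sole member of a one-token pass has no heavy token, so its row stays exact.

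An output block $y$ with start $v$ is *good* if every pass of the run with $\mu_Q(v)>0$ has stretch $y$ at $v$. Otherwise it is *bad*.

**Lemma 3 (Few bad blocks).** *A run with $R$ passes has at most $bR$ bad blocks.*

*Proof.* Call position $i$ *light* for $Q$ if $\mu_Q(X_{<i})>0$ and $X_i$ is not a heavy token at $X_{<i}$. Along $X$, the integer $\mu_Q$ starts at most $B$, never increases, and at least halves at each light position. Each pass therefore has at most $1+\log_2B=b$ light positions. If $\mu_Q(v)>0$ and the block after $v$ has no light position for $Q$, induction shows that all its tokens are heavy. Thus every bad block contains a light position of some pass. ∎

### A.4 Amplification under reuse

**Lemma 4 (Bounded transport).** *Let $0<\kappa\le1/4$ and $g\in\{\pm1\}$. There is a map $\Psi_g:\mathbb R^K\to\mathbb R^K$ that moves each coordinate by at most $\lambda=2\kappa/\sqrt K$ and sends the standard Gaussian to the law with relative density*
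$$1+\kappa g\sin\big((w_1+\dots+w_K)/\sqrt K\big).$$
*Its $k$th output depends only on its first $k$ inputs.*

*Proof.* The first $k$ coordinates of this law have relative density
$$h_k=1+\kappa g\,e^{-(K-k)/(2K)}\sin\big((w_1+\dots+w_k)/\sqrt K\big).$$
Given $w_{<k}$, coordinate $k$ has density proportional to $h_ke^{-w_k^2/2}$, and $|\partial\ln h_k/\partial w_k|\le\lambda$. The ratio of this density to that of $N(\lambda,1)$ is nonincreasing, and its ratio to that of $N(-\lambda,1)$ is nondecreasing. Its distribution function $F$ therefore satisfies $\Phi(t-\lambda)\le F(t)\le\Phi(t+\lambda)$, where $\Phi$ is the standard Gaussian distribution function. Map the $k$th input $t$ to $F^{-1}(\Phi(t))$, with $F$ conditioned on the earlier outputs. ∎

*Proof of Theorem 3.* Speed is at most $n$, so $\sqrt K\le\sigma n/32$. Together with $\sqrt K\le1/\sigma$, this gives $K\le n$, and Appendix A.3 applies. Set $\kappa=\varepsilon\sqrt K/(4\sigma)\le1/4$.

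*The rounding.* Give every start $v$ an independent uniform sign $g_v$. Suppose that $v\in Q$ and that $Q$ has stretch $y$ at $v$. Put $W_k=y_kG_{vy_{<k}}$ and use
$$\tilde G_{vy_{<k}}=y_k\Psi_{g_v}(W)_k .$$
Use $\tilde G_u=G_u$ elsewhere. Lemma 4 gives (2).

*The decoder's view.* Let the transcript $\mathcal T$ consist of the decoder's randomness and the values $\tilde G_u$ in all its passes. It determines $X$.

When $v\in Q$, no extension of $v$ was scored earlier, because $v$ would then be scored twice. Every address of a stretch at $v$ is a prefix of a member of $Q$, and so it lies in $Q$. Each pass thus uses only variables $G_u$ and $g_v$ with $u,v\in Q$, and no other pass uses them.

Given the past, the vector $\tilde W=\Psi_{g_v}(W)$ of a stretch has relative density $1+\kappa g_v\sin\zeta_v$ conditional on $g_v$, where $\zeta_v=K^{-1/2}\sum_k\tilde W_k$. Averaging over $g_v$ makes it standard Gaussian. This has two consequences.

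1. The transcript has the same law as in the run without rounding.
2. By Bayes' rule, $\mathbb E[g_v\mid\mathcal T]=\kappa\sin\zeta_v$ if the pass scoring $v$ has a stretch there. Otherwise $\mathbb E[g_v\mid\mathcal T]=0$.

*The output's bias.* Let $\tilde z_j$ be $z_j$ computed from $\tilde G$. Apply Lemmas 1 and 2 to the run without rounding. The first consequence then gives
$$\mathbb E\sum_j\sin\tilde z_j\ge ma/4-D .$$
Let $S$ be the sum of $g_v$ over the $m$ starts on $X$. On a good block, $\zeta_v=\tilde z_j$. On a bad block, $\mathbb E[g_v\mid\mathcal T]\ge-\kappa\ge\kappa(\sin\tilde z_j-2)$. Lemma 3 therefore gives
$$\mathbb ES\ge\kappa\big(ma/4-D-2b\,\mathbb ER\big).$$
The speed assumption and $n\le2mK$ imply $2b\,\mathbb ER\le ma/8$.

Under the reference law, $S$ is a sum of $m$ independent uniform signs. Lemma 2 thus gives $\mathbb ES\le D$, and so
$$(1+\kappa)D\ge\kappa ma/8=mK\varepsilon/32 .$$
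Hence $D\ge mK\varepsilon/40$ and $\Delta\ge mK^2\varepsilon^2/(3200n)\ge K\varepsilon^2/6400$. ∎

### A.5 The never-covered decoder

*Proof of Theorem 4.* Put $\beta=6\sigma\sqrt{KL}\le1/2$, and let $\operatorname{cl}(t)$ be $t-1$ clipped to $[-\beta,\beta]$. Generate blocks of length $K$, the last possibly shorter. Use $\Lambda$ and $\tilde\Lambda$ as in Appendix A.2, with $c$ the text before the block.

*The decoder.* With probability $1-2\beta$, draw the block uniformly and make no pass. Otherwise draw independent uniform candidates $y,y'$. Score all unscored proper prefixes of $cy$ and $cy'$ in one pass. Keep $y$ with probability $\frac12+\operatorname{cl}(\tilde\Lambda(y))/(2\beta)$, and otherwise keep $y'$.

If more than $B/2$ tokens have been drawn since the last pass, score the text's unscored proper prefixes before the next block and ignore their rows. Do the same at the end. After each pass, emit all tokens drawn so far.

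Each pass has at most $B/2+2K\le B$ addresses, and none is covered. The expected number of passes is at most $2\beta\lceil n/K\rceil+2n/B+1$, which gives the stated bound.

*One block's error.* Condition on the whole history before a block, and let $\mathbb E$ average over uniform blocks. Write $\tilde s(y,y')$ for $\operatorname{cl}(\tilde\Lambda(y))$ in the pass with candidates $y,y'$. Relative to the uniform law, the block has density
$$\rho(x)=1+\mathbb E_{y'}\tilde s(x,y')-\mathbb E_y\tilde s(y,x).$$
The ratio $\tilde\Lambda/\Lambda$ lies between $(1-\varepsilon)^K$ and its inverse. Clipping to $[1-\beta,1+\beta]$ preserves these bounds, so $|\tilde s(y,y')-\operatorname{cl}(\Lambda(y))|\le\frac32K\varepsilon$. Put $\xi=\Lambda-1-\operatorname{cl}(\Lambda)$. Since $\mathbb E\Lambda=1$, we obtain $|\rho-\Lambda+\xi-\mathbb E\xi|\le3K\varepsilon$. The block's KL divergence is therefore at most
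$$\mathbb E\frac{(\rho-\Lambda)^2}{\Lambda}\le3\,\mathbb E\frac{\xi^2}{\Lambda}+3\big((\mathbb E\xi)^2+9K^2\varepsilon^2\big)\,\mathbb E\frac1\Lambda . \tag{3}$$

Each token multiplies $\mathbb E\Lambda^{\pm2}$ by at most $1+O(\sigma^2)$, and $K\sigma^2\le1$. These moments are thus bounded. Let $F=\{|\Lambda-1|>\beta\}$, so that $|\xi|\le|\Lambda-1|\mathbf 1_F$.

On $F$ we have $|\ln\Lambda|>3\beta/4$. Moreover, $\ln\Lambda$ differs from the martingale $\sum_i\theta_{cy_{<i}}y_i$ by at most $K\sigma^2\le\beta/4$. Hence $\Pr(F)\le2\exp(-\beta^2/(8K\sigma^2))\le2\varepsilon^4$. By Cauchy–Schwarz, $\mathbb E[\xi^2/\Lambda]$ and $(\mathbb E\xi)^2$ are $O(\varepsilon^2)$, so (3) is $O(K^2\varepsilon^2)$.

The chain rule and convexity of KL divergence now bound the total by $O(\lceil n/K\rceil K^2\varepsilon^2)=O(nK\varepsilon^2)$. ∎

### A.6 Erasing the evidence

*Proof of Theorem 5.* The hypotheses give $\sigma\le1/7$. Take $K=\lceil36\sigma^2/\varepsilon^2\rceil\le37\sigma^2/\varepsilon^2$. Then $a^2\le37/49$ and $K\le37/(7\varepsilon)\le n$, since speed is at most $n$. Appendix A.3 applies.

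*The rounding.* For a start $v$ and $y\in\{\pm1\}^K$, put $z(v,y)=K^{-1/2}\sum_ky_kG_{vy_{<k}}$. If $Q$ has stretch $y$ at $v$ and $|z(v,y)|\le3$, use
$$\tilde G_{vy_{<k}}=G_{vy_{<k}}-y_kz(v,y)/\sqrt K$$
at those addresses that lie in $Q$. Use $\tilde G_u=G_u$ elsewhere. Since $3/\sqrt K\le\varepsilon/(2\sigma)$, condition (2) holds.

*Good blocks carry no signal.* Fix $v$, $y$ and the decoder's randomness. Let $\mathcal E$ be the event that $vy$ is a prefix of $X$, this block is good, and $|z(v,y)|\le3$. Reflect $G$ in the hyperplane $z(v,y)=0$. This preserves the Gaussian law and negates $z(v,y)$.

When $|z(v,y)|\le3$, the reflection changes no answer to a pass that has $\mu_Q(v)=0$ or has stretch $y$ at $v$. On $\mathcal E$, every pass is of one of these kinds. By induction over passes, the reflected run is identical, so $\mathcal E$ is invariant. Therefore $\mathbb E[\sin z(v,y)\,\mathbf 1_{\mathcal E}]=0$.

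*Conclusion.* Let $f=\sum_j\sin z_j\,\mathbf 1\{|z_j|\le3\}$. Summing the last identity over $(v,y)$ shows that good blocks contribute zero to $\mathbb Ef$. By Lemma 3,
$$\mathbb Ef\le b\,\mathbb ER\le n\varepsilon/100\le ma/8,$$
where the last step uses $ma\ge n\sigma/(2\sqrt K)\ge n\varepsilon/(2\sqrt{37})$. The reference mean of $f$ is at least $ma/4$ by Lemma 1. Lemma 2 gives $D\ge ma/8$, so $\Delta\ge ma^2/(128n)\ge\sigma^2/256$. ∎

### A.7 Parameters for Table 1

Condition (1) implies $\varepsilon\le1/12$, $7\sigma^2\le\varepsilon$ and $\sigma^2/\varepsilon^2\le\sigma^{-2}$. The second row is then Theorem 5. The first row follows from three choices.

- In Theorem 2, take $\ell=\lfloor1/(2\varepsilon)\rfloor$. The speed is at least $1/(448\varepsilon)$.
- In Theorem 3, take $K=\lfloor(\sigma\tau/(32b))^2\rfloor$, which lies in $[1,\sigma^2/\varepsilon^2]$.
- In Theorem 4, take $K=\lceil(48\sigma\tau)^2L\rceil\le(49\sigma\tau)^2L$. Then $144\sigma^2LK\le(49\varepsilon\tau)^2\le1$ and $K\le\tau$. Since $B,n\ge500\tau$, the theorem applies and gives at most $n/\tau$ expected passes.
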